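\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{\operatorname{MSE}_p}
\newcommand{\Var}{\operatorname{Var}_p}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\TSS}{\mathrm{TSS}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\hP}{\widehat P}
\newcommand{\tP}{\widetilde P}
\newcommand{\hb}{\widehat\beta}

\title{A Stein phenomenon for the generalized regression estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinkage is shown to improve the generalized regression estimator of a finite population mean or proportion for all values of the study variable at once. With two or more continuous auxiliary variables and a large enough population, there is an estimator with exactly the same design expectation and a strictly smaller design variance, unless the regression fits the population perfectly. The comparison is exact, uses no model for the study variable, and covers stratified and unequal probability designs. Under simple random sampling the threshold is sharp: the regression estimator is admissible if and only if there is at most one auxiliary variable, or at most two when the intercept may not be shrunk. Calibration on the margins of a table is also inadmissible, in contrast with post-stratification.
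\end{abstract}

\section{Introduction}

A forest inventory measures its study variables on a few ground plots, but knows elevation, climate and canopy cover at every pixel. Many other official surveys are in a similar position. The usual way to use such information is the generalized regression estimator (GREG) \citep{cas76,sar92}, which includes post-stratification and linear calibration \citep{dev92}. Agencies judge it by its behavior over repeated samples from the actual population, since they do not wish to rely on a model.

Shrinking the regression coefficients has long been proposed as an improvement, through a ridge penalty \citep{bar84} or a lasso penalty \citep{mcc17}. \citet{whi26} recently carried both penalties over to a logistic working model. Their theorems show that penalized and unpenalized estimators are equivalent to first order, so the evidence that a penalty helps comes from simulation. That evidence goes further than their argument from sparsity. The linear lasso estimator has smaller design mean squared error than the GREG in all seven of their populations, including the one with no zero coefficient. This raises a basic question. Can shrinkage improve on the GREG for \emph{every} finite population?

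The classical theory points to a negative answer. Under any design, the sample mean and the ratio estimator are admissible among all estimators \citep{jos65,jos66}. Sample means remain jointly admissible for any number of variables or populations \citep{jos77,jos79}, and the stepwise Bayes method gives admissibility of the post-stratified estimator \citep{gho97}. Thus the effect found by \citet{ste56} and \citet{jam61} is absent from these problems; see also \citet{gut82}. Another line of work, from \citet{god65} to \citet{aro26}, proves admissibility among unbiased estimators. The closest positive result is model-based. For a normal linear model with normal covariates of known mean, \citet{bro90} showed that the least squares intercept, which is the regression estimator, is inadmissible when there are at least two covariates. His risk averages over independent homoscedastic normal errors. A design-based improvement has to hold for each residual vector separately, however skewed or heteroscedastic, and even if one unit carries almost all of it.

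We show that such an improvement exists, and that the threshold is the same as Brown's. We know of no earlier design-based result that decides this question. Section~\ref{sec:est} introduces the estimators and the idea of the construction. Section~\ref{sec:res} states the results, and Section~\ref{sec:app} applies them to proportions and to categorical auxiliary data. Appendix~\ref{app:A} lists the assumptions and constructs the shrinkage term. Appendix~\ref{app:B} completes the proofs.

\section{Shrinkage generalized regression estimators}\label{sec:est}

Let $U=\{1,\dots,N\}$. The vector $y\in\R^N$ is fixed and unknown, and the target is $P_y=N^{-1}\sum_{i\in U}y_i$, a proportion when $y$ is binary. The vectors $x_i=(1,x_{1i},\dots,x_{di})^T$ are known for all units. They have mean $\bar x$ and form the rows of a matrix $X$. A sample $s$ is drawn with probability $p(s)$, the inclusion probabilities are $\pi_i$, and the weights are $q_i=1/\pi_i$. The word \emph{sample} always means a set with $p(s)>0$.

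An estimator assigns to each sample a Borel function of $y_s=(y_i)_{i\in s}$, which may depend on $X$ and on the design. Expectation, variance and mean squared error over the design are written $E_p$, $\Var$ and $\MSE$. An estimator is \emph{admissible} if no other has $\MSE$ at most as large for all $y\in\R^N$ and smaller for some $y$. It is \emph{shift equivariant} if adding a constant to every $y_i$ adds that constant to the estimate. Linear lasso and ridge fits with an unpenalized intercept have this property.

\subsection{Generalized regression estimator}

Call $b\subset U$ \emph{regular} if $A_b=\sum_{i\in b}q_ix_ix_i^T$ is invertible. For regular $b$ and $j\notin b$, define the fitted coefficients and the prediction error
\[
\hb_b=A_b^{-1}\sum_{i\in b}q_ix_iy_i,\qquad e_{j|b}=y_j-x_j^T\hb_b .
\]
The weighted sample residuals sum to zero because of the intercept. Hence the GREG is
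\[
\hP_s=\frac1N\Big\{\sum_{i\in s}\frac{y_i-x_i^T\hb_s}{\pi_i}+\sum_{i\in U}x_i^T\hb_s\Big\}=\bar x^T\hb_s .
\]
The fit in the population is described by
\[
\RSS=\min_\beta|y-X\beta|^2,\qquad \TSS=\sum_{i\in U}(y_i-P_y)^2,\qquad 1-R^2=\RSS/\TSS .
\]
Throughout, $|\cdot|$ is the Euclidean norm and $0/0=0$.

\subsection{Shrinkage generalized regression estimator}\label{sec:shrink}

The GREG has no error when $\RSS=0$. Any improvement must therefore agree with it whenever the sample residuals vanish, so the amount of shrinkage has to depend on those residuals. We build the correction from small subsets of the sample. A \emph{prediction sum} is a finite sum
\begin{equation}\label{eq:F}
F(y)=\sum_\nu e_{j_\nu|b_\nu}\,f_\nu(y_{b_\nu}),
\end{equation}
where each $b_\nu$ is regular with at most $d+3$ units and $j_\nu\notin b_\nu$. The Borel functions $f_\nu$ are its \emph{multipliers}. Under our assumptions there are constants $a_{\nu s}$ such that, identically in $y$,
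\begin{equation}\label{eq:lift}
e_{j_\nu|b_\nu}=\sum_{s\supset b_\nu}a_{\nu s}(\hP_s-P_y).
\end{equation}
For $\tau>0$, define
\begin{equation}\label{eq:est}
\tP_s=\hP_s-\tau g_s,\qquad g_s=\frac1{p(s)}\sum_{\nu:\,b_\nu\subset s}a_{\nu s}f_\nu(y_{b_\nu}).
\end{equation}
This uses only sampled values of $y$, and expanding the square gives
\begin{equation}\label{eq:mse}
\MSE(\tP)=\MSE(\hP)-2\tau F(y)+\tau^2E_p(g_s^2).
\end{equation}
If $\sum_sa_{\nu s}=0$ for every $\nu$, then also $E_p(\tP)=E_p(\hP)$. The task is to find a prediction sum that is positive whenever $\RSS>0$ and that bounds the squares of its own multipliers.

The idea is as follows. Suppose that units $k$ and $k'$ have the same auxiliary vector. Predicting each from the other yields $(y_{k'}-y_k)\{G(y_{k'})-G(y_k)\}$ for any function $G$. This is roughly a squared residual times a derivative of $G$, and it takes the place of Gaussian integration by parts. We let $G$ be a coordinate of a shrinkage map of Stein's type, with its scale supplied by a second pair of units. The squared residuals for different coordinates need not be comparable, so the derivatives do not add up to a divergence. An exact identity corrects this by moving all the derivatives onto one squared residual. That identity needs units which link the coefficients to one another, and post-stratification has none. Finally, a cubic correction allows the auxiliary vectors in a pair to be close rather than equal.

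\section{Finite sample properties of the estimators}\label{sec:res}

As in \citet{whi26}, consider nested populations $U_N=\{1,\dots,N\}$ with $d$ fixed. Here a large $N$ serves only to make the auxiliary data rich enough. Each inequality below is exact for the given population size and design. Assumptions (A1)--(A3) are listed in Appendix~\ref{app:A}, and we first describe them.

\medskip
\textit{Remark 1.} Assumption (A1) holds if the auxiliary data were generated independently from any distribution with a density. They are then held fixed. Nothing is assumed about $y$.

\textit{Remark 2.} Assumption (A2) covers simple random, rejective and Sampford sampling, with or without strata, when the ratios of the weights are bounded. Each stratum needs at least $d+5$ sampled and two unsampled units. The sample size need not grow.

\textit{Remark 3.} Assumption (A3) is an alternative to (A1) for bounded auxiliary data, which may be categorical. Its main requirement is that the regression does not split into separate regressions on two groups of units.

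\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $d\ge2$. For almost every sequence of auxiliary vectors and all sufficiently large $N$, there are an estimator $\tP$ of the form \eqref{eq:est} and a constant $c>0$ such that, for every $y\in\R^N$,
\[
E_p(\tP)=E_p(\hP),\qquad \Var(\tP)\le\Var(\hP)-c\,\frac{\RSS^2}{|y|^2}.
\]
If $d\ge3$, then $\tP$ can be taken shift equivariant, with $E_p(\tP)=E_p(\hP)$ and
\begin{equation}\label{eq:rel}
\Var(\tP)\le\{1-c(1-R^2)\}\Var(\hP)\qquad\text{for every }y\in\R^N.
\end{equation}
\end{theorem}

The constant $c$ depends on $X$ and the design, but not on $y$. With categorical data some samples are not regular. In the next theorem the GREG may be defined on those samples in any way, and we leave it unchanged there.

\begin{theorem}\label{thm:cat}
Assume (A3), and let $d\ge2$. There are $n_0$ and $N_0$ such that the following holds under simple random sampling without replacement of $n$ units, whenever $N\ge N_0$ and $n_0\le n<N$. For some estimator $\tP$ of the form \eqref{eq:est} and some $c>0$,
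\[
\MSE(\tP)\le\MSE(\hP)-c\,\frac{\RSS^2}{|y|^2}\qquad\text{for every }y\in\R^N .
\]
If $d\ge3$, then $|y|^2$ can be replaced by $\TSS$, with a correction $\tP-\hP$ that is unchanged when a constant is added to $y$.
\end{theorem}

Neither threshold can be lowered, and the factor $1-R^2$ has the best possible order.

\begin{theorem}\label{thm:adm}
Suppose that the $\pi_i$ are equal and that every sample is a regular proper subset of $U$.
\begin{enumerate}
\item[(a)] If $d\le1$, the GREG is admissible.
\item[(b)] If $d\le2$, it is admissible among shift equivariant estimators.
\item[(c)] Let $d\ge1$. If an estimator $\tP$ has $\Delta(y)=\MSE(\hP)-\MSE(\tP)\ge0$ for all $y$, then $\Delta(y)/\{(1-R^2)\RSS\}$ is bounded along some sequence of vectors $y$ with $\RSS>0$ and $R^2\to1$.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:adm} together give the following.

\begin{corollary}\label{cor:iff}
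Assume (A1) and simple random sampling without replacement with $d+5\le n\le N-2$. For almost every sequence of auxiliary vectors and all sufficiently large $N$, the GREG is admissible if and only if $d\le1$. It is admissible among shift equivariant estimators if and only if $d\le2$.
\end{corollary}

\section{Application to proportions and categorical auxiliary data}\label{sec:app}

Suppose that $y$ is binary, as it is for the proportion of forested land. If $y$ is not constant and $\RSS=0$, then all the auxiliary vectors lie on two hyperplanes of $\R^d$. Under (A1) this has probability zero once $N>2d$. Theorem~\ref{thm:main} therefore gives a single estimator with the same bias as the GREG and a strictly smaller variance for each of the $2^N-2$ nonconstant binary populations. Sparsity plays no part.

For categorical data one has to check the irreducibility condition in (A3). If a minimal linearly dependent set lies in the union of two complementary subspaces, it lies in one of them. So a spanning set is irreducible if its members are linked by a chain of overlapping minimal dependent sets. Here are two examples.
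\begin{enumerate}
\item \emph{Calibration on the margins of a two-way table}, with a positive limiting share of the population in every cell. The four cells of each $2\times2$ subtable form a minimal dependent set. Theorem~\ref{thm:cat} applies even to a $2\times2$ table, for which $d=2$.
\item \emph{Two or more post-strata together with one covariate}, such as land cover type with canopy cover. Suppose the covariate has at least two limit values in each post-stratum. Two such points from each of two post-strata form a minimal dependent set, so the condition holds.
\end{enumerate}
Post-stratum indicators alone do not satisfy the condition. It cannot be dropped, since the post-stratified estimator is admissible for any number of post-strata.

\section{Conclusion}

The GREG is subject to a Stein phenomenon under the sampling design alone, although only one number is being estimated. From two auxiliary variables on, shrinkage can reduce its mean squared error for every population that the regression does not fit exactly. With continuous auxiliary data this costs nothing in bias.

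The results decide admissibility, and do not yet give a procedure for production use. The population size required by the proof may be large, and the constant $c$ it yields is small. The estimator \eqref{eq:est} is not itself a lasso or ridge fit. We have not shown that a cross-validated penalty gives a uniform improvement, and we have not decided admissibility for the logistic working model. The size of the largest possible uniform gain is also open.

\begin{thebibliography}{99}\small
\bibitem[Aronow and Lopatto(2026)]{aro26} Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
\bibitem[Bardsley and Chambers(1984)]{bar84} Bardsley, P. and Chambers, R. L. (1984). Multipurpose estimation from unbalanced samples. \emph{Appl. Statist.} 33, 290--299.
\bibitem[Blyth(1951)]{bly51} Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Ann. Math. Statist.} 22, 22--42.
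\bibitem[Brown(1990)]{bro90} Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \emph{Ann. Statist.} 18, 471--493.
\bibitem[Cassel et~al.(1976)]{cas76} Cassel, C. M., S\"arndal, C. E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika} 63, 615--620.
\bibitem[Deville and S\"arndal(1992)]{dev92} Deville, J.-C. and S\"arndal, C. E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.} 87, 376--382.
\bibitem[Ghosh and Meeden(1997)]{gho97} Ghosh, M. and Meeden, G. (1997). \emph{Bayesian Methods for Finite Population Sampling}. Chapman and Hall.
\bibitem[Godambe and Joshi(1965)]{god65} Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \emph{Ann. Math. Statist.} 36, 1707--1722.
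\bibitem[Gutmann(1982)]{gut82} Gutmann, S. (1982). Stein's paradox is impossible in problems with finite sample space. \emph{Ann. Statist.} 10, 1017--1020.
\bibitem[James and Stein(1961)]{jam61} James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.
\bibitem[Joshi(1965)]{jos65} Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations. II. \emph{Ann. Math. Statist.} 36, 1723--1729.
\bibitem[Joshi(1966)]{jos66} Joshi, V. M. (1966). Admissibility and Bayes estimation in sampling finite populations. IV. \emph{Ann. Math. Statist.} 37, 1658--1670.
\bibitem[Joshi(1977)]{jos77} Joshi, V. M. (1977). A note on estimators in finite populations. \emph{Ann. Statist.} 5, 1051--1053.
\bibitem[Joshi(1979)]{jos79} Joshi, V. M. (1979). Joint admissibility of the sample means as estimators of the means of finite populations. \emph{Ann. Statist.} 7, 995--1002.
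\bibitem[Kagan et~al.(1965)]{kag65} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. \emph{Sankhy\=a A} 27, 405--406.
\bibitem[McConville et~al.(2017)]{mcc17} McConville, K. S., Breidt, F. J., Lee, T. C. M. and Moisen, G. G. (2017). Model-assisted survey regression estimation with the lasso. \emph{J. Surv. Statist. Methodol.} 5, 131--158.
\bibitem[S\"arndal et~al.(1992)]{sar92} S\"arndal, C. E., Swensson, B. and Wretman, J. (1992). \emph{Model Assisted Survey Sampling}. Springer.
\bibitem[Scott(1975)]{sco75} Scott, A. J. (1975). On admissibility and uniform admissibility in finite population sampling. \emph{Ann. Statist.} 3, 489--491.
\bibitem[Stein(1956)]{ste56} Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \emph{Proc. Third Berkeley Symp.} 1, 197--206.
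\bibitem[White et~al.(2026)]{whi26} White, G. W., McConville, K. S. and Schumacher, C. S. (2026). A penalized logistic generalized regression estimator. arXiv:2608.28852.
\end{thebibliography}

\appendix

\section{Appendix}\label{app:A}

Call $\mathcal X\subset\{1\}\times\R^d$ \emph{irreducible} if it is not contained in $V_1\cup V_2$ for any decomposition $\R^{d+1}=V_1\oplus V_2$ into nonzero subspaces. The assumptions are as follows.

\begin{enumerate}
\item[(A1)] The vectors $(x_{1i},\dots,x_{di})$, $i\ge1$, are realizations of independent random vectors with Lebesgue densities. These densities are all bounded below by one nonnegative function with positive integral.
\item[(A2)] The designs are nonrandom. Each divides $U_N$ into one or more strata and draws a fixed number of units from each stratum, taking at least $d+5$ and leaving at least two. Every set with these stratum counts has positive probability. The ratio $\max_i\pi_i/\min_i\pi_i$ is bounded in $N$.
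\item[(A3)] The sequence $(x_i)$ is bounded and its set of subsequential limits is irreducible. The smallest eigenvalue of $N^{-1}X^TX$ is bounded away from zero for large $N$.
\end{enumerate}

An irreducible set $\mathcal X$ spans $\R^{d+1}$. Choose a basis from $\mathcal X$ and express vectors in that basis. Their coordinates sum to one, because of the intercept. Link two coordinates if some member of $\mathcal X$ is nonzero in both. Irreducibility makes this graph connected. Choose a finite subset of $\mathcal X$ that contains the basis and still gives a connected graph. List the coordinate vector of each of its members twice, as $(\xi_j^0)_{j\in J}$. We call this list a \emph{template}. The two indices whose vector is the $k$th unit vector $\epsilon_k$ are written $k'$ and $k''$.

A \emph{$\delta$-copy} of the template consists of a regular set of units, labeled $B=\{1,\dots,d+1\}$, and a disjoint set of units labeled by $J$, such that
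\[
x_j=\sum_{k\in B}\xi_{jk}x_k\quad\text{with}\quad|\xi_j-\xi_j^0|\le\delta\qquad(j\in J),
\]
and such that the weights on $B\cup J$ lie in $[1,1+\delta]$ after a common rescaling. Rescaling does not change any $\hb_b$.

We treat two cases together. For $m=3$, let $\theta=(y_1,y_2,y_3)$. For $m=4$, let $\theta$ be $(y_1,\dots,y_4)$ centered at the mean of these four values. In either case write $\theta=\Pi y_B$, and put
\[
r_j=e_{j|B}\quad(j\notin B),\qquad \varrho^2=\sum_{j\in U\setminus B}r_j^2,\qquad \chi(z)=\frac{z^4}{z^2+|\theta|^2}.
\]

\begin{theorem}\label{thm:key}
Let $m\in\{3,4\}$ with $m\le d+1$. For each template there is $\delta>0$ with the following property. If $U$ contains a $\delta$-copy, then there are a prediction sum \eqref{eq:F} and constants $c,C>0$ such that
\[
F(y)\ge c\chi(\varrho),\qquad \sum_\nu f_\nu^2\le C\chi(\varrho)\qquad\text{for all }y\in\R^N.
\]
For $m=4$ the multipliers are unchanged when a constant is added to $y$.
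\end{theorem}

The proof uses two lemmas. The first concerns the shrinkage factor, which is a mixture over many scales of the factors used by \citet{ste56}. For $K>1$, $L=\log K$, $h\in\R$ and $t\ge0$, let
\[
w(h,t)=\frac1L\int_1^K\frac{h^2\,d\lambda}{\lambda h^2+t^2}=\frac1L\log\frac{Kh^2+t^2}{h^2+t^2},\qquad w(0,t)=0,
\]
and let $\gamma(h,t)=-t\,\partial_tw(h,t)$. The function $w$ takes values in $[0,1]$, increases in $|h|$ and decreases in $t$. Its two expressions give
\begin{equation}\label{eq:w}
\begin{gathered}
w(ah,t)=w(h,t/a)\le a^2w(h,t)\quad(a\ge1),\\
0\le\gamma\le\min(2w,\,2/L),\qquad |t^2\partial_t^2w|\le6w.
\end{gathered}
\end{equation}
For a vector $v$ and a number $z$, define
\[
G_h(v)=w(h,|v|)\,v,\qquad [z]_h=z\,w\big(h,\sqrt{|\theta|^2+z^2}\,\big),\qquad \hat\theta=\theta/|\theta|.
\]

\begin{lemma}\label{lem:lin}
Fix $M\ge1$. Let $\theta$ be any vector, $\rho>0$, $|h|\le\rho$ and $|v|,|z|\le M\rho$. Put
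\[
\sigma=|\theta|+\rho,\quad W=w(\rho,\sigma),\quad w_*=w(h,\sigma),\quad\gamma=\gamma(h,|\theta|),\quad\eta=L^{-1/2}.
\]
There are $L_0$ and $C$, depending only on $M$, such that for $L\ge L_0$
\begin{align}
|G_h(\theta+v)-G_h(\theta)-w_*v+\gamma(\hat\theta^Tv)\hat\theta|&\le C\eta\rho W,\label{eq:lin1}\\
|[z]_h-w_*z|&\le C\eta\rho W,\label{eq:lin2}\\
\gamma&\le2w_*+C\eta W.\label{eq:lin3}
\end{align}
\end{lemma}

\begin{proof}
First suppose that $|\theta|\le\rho\sqrt L$. For large $L$,
\[
W\ge1-L^{-1}\log\{1+(1+\sqrt L)^2\}\ge\tfrac12 .
\]
Let $\sigma'=(\sqrt L+M)\rho$. By \eqref{eq:w}, $0\le w(h,t)-w(h,\sigma')\le(2/L)\log(\sigma'/t)$ for $0<t\le\sigma'$. It follows that $|G_h(u)-w(h,\sigma')u|\le\sigma'/L$ for $u=\theta$ and $u=\theta+v$, and that $|w_*-w(h,\sigma')|\le(2/L)\log(\sqrt L+M)$. Together with $\gamma\le2/L$, this proves \eqref{eq:lin1} and \eqref{eq:lin3}.

Now suppose that $|\theta|>\rho\sqrt L$, with $\sqrt L\ge2M$. Each $u$ on the segment from $\theta$ to $\theta+v$ has $|u|\ge|\theta|/2\ge\sigma/3$. By \eqref{eq:w}, $w(h,|u|)\le9W$ there, and the second derivative of $G_h$ is at most $CW/|\theta|$. The first derivative at $\theta$ is the map $v\mapsto w(h,|\theta|)v-\gamma(\hat\theta^Tv)\hat\theta$. Also
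\[
w_*\le w(h,|\theta|)\le(1+\eta)^2w_*\le w_*+C\eta W .
\]
Taylor's theorem gives \eqref{eq:lin1}, and $\gamma\le2w(h,|\theta|)$ gives \eqref{eq:lin3}.

For \eqref{eq:lin2}, apply \eqref{eq:lin1} to the vectors $(\theta,0)$ and $(0,z)$ and take the last coordinate.
\end{proof}

The second lemma is algebraic. Let $\Gamma_{jl}=1\{j=l\}+(\xi_j^0)^T\xi_l^0$ for $j,l\in J$. For $I\subset J$ and $j\in J\setminus I$, define the linear form
\[
r_{j|I}=r_j-\Gamma_{jI}\Gamma_{II}^{-1}r_I .
\]
For a $0$-copy, the least squares updating formula gives $e_{j|B\cup I}=r_{j|I}$. Call distinct $j,l\in J$ \emph{adjacent} if, in one of the two orders, $\xi_j^0=\epsilon_k$ and $\xi^0_{lk}\ne0$ for some $k$. Adjacent indices have $\Gamma_{jl}\ne0$. The adjacency graph is connected. Since every vector is listed twice, it stays connected when one index is removed.

The next lemma says that linear conditional expectations with these coefficients force all third moments to vanish. This is in the spirit of \citet{kag65}.

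\begin{lemma}\label{lem:cubic}
Every cubic form in $(r_j)_{j\in J}$ is a sum of terms $r_{j|I}Q_{jI}(r_I)$, where $|I|\le2$, $j\notin I$ and $Q_{jI}$ is a quadratic form.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a linear functional on cubic forms that vanishes on all such terms. We show that $\Lambda=0$. Put $t_j=\Lambda(r_j^3)/\Gamma_{jj}$. The terms $r_{l|\{j\}}r_j^2$ give $\Lambda(r_j^2r_l)=\Gamma_{jl}t_j$. The terms $r_{k|\{j,l\}}r_jr_l$ then express $\Lambda(r_jr_kr_l)$ linearly in $t_j$ and $t_l$. So it suffices to prove that every $t_j$ is zero.

Label any index as $1$ and its duplicate as $2$. By connectedness, there are duplicates $3,4$ that are adjacent to them and have a different vector. Set
\[
u=|\xi_1^0|^2,\quad v=|\xi_3^0|^2,\quad g=(\xi_1^0)^T\xi_3^0\ne0,\quad D=uv-g^2,\quad E=1+u+v+D.
\]
Distinct vectors with coordinate sum one are not parallel, so $D>0$. Direct calculation gives
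\[
r_{3|\{1,2\}}=r_3-\frac{g(r_1+r_2)}{1+2u},\qquad r_{2|\{1,3\}}=r_2-\frac{(u+D)r_1+gr_3}{E}.
\]
Multiply these by $r_1r_2$ and $r_1r_3$, respectively, and apply $\Lambda$:
\[
\Lambda(r_1r_2r_3)=\frac{ug(t_1+t_2)}{1+2u}=\frac{g\{(u+D)t_1+gt_3\}}{E}.
\]
Interchanging $1$ and $2$ shows that $t_1=t_2$. The last equality, and its counterpart with the two pairs interchanged, become
\[
(u+2uv-D)t_1=(1+2u)g\,t_3,\qquad (v+2uv-D)t_3=(1+2v)g\,t_1 .
\]
The determinant of this system is
\[
(u+2uv-D)(v+2uv-D)-(uv-D)(1+2u)(1+2v)=DE>0 .
\]
Hence $t_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Write $r=(r_j)_{j\in J}$ and
\[
\rho=|r|,\qquad\sigma=|\theta|+\rho,\qquad W=w(\rho,\sigma),\qquad\psi(z)=z^2w(z,\sigma),\qquad\Psi=\rho^2W .
\]
The multipliers in Steps 1--4 vanish when $\rho=0$, so assume there that $\rho>0$. Steps 1--3 concern a $0$-copy. Until $K$ is fixed at the end of Step 3, all constants depend only on the template, and not on $K$ or $y$.

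\medskip\noindent\emph{Step 1: exchanging a unit with its duplicate.}
Fix $i\le m$. Let $o$ be one of $i',i''$, let $\bar o$ be the other, and put $h=r_o$. Define $w_*$ and $\gamma$ as in Lemma~\ref{lem:lin}. For $k\le m$ with $k\ne i$, let $\phi_k(v)=v_k$ if $m=3$, and $\phi_k(v)=v_k-v_i$ if $m=4$. In both cases $\phi_k(\Pi\epsilon_k)=1$ and $\theta^T\Pi\epsilon_k=\theta_k$.

Let $B_k=(B\setminus\{k\})\cup\{k'\}$. Applying $\Pi$ to the fitted values $(x_l^T\hb_{B_k})_{l\in B}$ gives a vector $\theta^{(k)}$, and we put $h^{(k)}=e_{o|B_k}$. Both depend only on $y_{B_k\cup\{o\}}$. Explicitly,
\[
\theta^{(k)}=\theta+\frac{r_{k'}}{\xi_{k'k}}\Pi\epsilon_k,\qquad h^{(k)}=h-\frac{\xi_{ok}}{\xi_{k'k}}r_{k'} .
\]
Consider the prediction sum
\begin{equation}\label{eq:T}
T=-e_{k|B_k\cup\{o\}}\,\phi_k\big(G_{h^{(k)}}(\theta^{(k)})\big)-e_{k'|B\cup\{o\}}\,\phi_k\big(G_h(\theta)\big).
\end{equation}
For a $0$-copy, $\xi_{k'k}=1$ and $h^{(k)}=h$, and the two prediction errors are $-r_{k'}$ and $r_{k'}$. By \eqref{eq:lin1}, $T$ then equals
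\begin{equation}\label{eq:T0}
T^0=r_{k'}\,\phi_k\big(G_h(\theta+r_{k'}\Pi\epsilon_k)-G_h(\theta)\big)=r_{k'}^2(w_*+\alpha_k)+O(\eta\Psi),
\end{equation}
where $\alpha_k=-\gamma\,\phi_k(\hat\theta)\hat\theta_k$ is a function of $(\theta,h)$.

Let $\omega_i=\hat\theta_i^2$ if $\theta\ne0$ and $\omega_i=1/m$ otherwise, so that $\sum_i\omega_i=1$. The sum $\sum_{k\ne i}(w_*+\alpha_k)$ equals $2w_*-\gamma(1-\omega_i)$ for $m=3$, and $3w_*-\gamma$ for $m=4$. In both cases \eqref{eq:lin3} gives
\begin{equation}\label{eq:div}
\sum_{k\ne i}(w_*+\alpha_k)\ge\omega_iw_*-C\eta W .
\end{equation}

\medskip\noindent\emph{Step 2: moving all terms onto one squared residual.}
For $j,l\in J\setminus\{o\}$ put
\[
z_j=r_{j|\{o\}},\qquad\Gamma'_{jl}=\Gamma_{jl}-\Gamma_{jo}\Gamma_{lo}/2,\qquad Z_j=z_j^2/\Gamma'_{jj}.
\]
Since $\Gamma_{oo}=2$, we have $r_{l|\{o,j\}}=z_l-\Gamma'_{jl}z_j/\Gamma'_{jj}$. This gives the exact identity
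\[
r_{l|\{o,j\}}\,z_j-r_{j|\{o,l\}}\,z_l=\Gamma'_{jl}(Z_l-Z_j).
\]
For adjacent $j,l$, the number $\Gamma'_{jl}$ is $\Gamma_{jl}$ or $\Gamma_{jl}/2$, so it is nonzero. Let $f(z)=[z]_h+\alpha_kz$. Then $f(z_j)$ depends only on $y_{B\cup\{o,j\}}$, and by \eqref{eq:lin2} we have a prediction sum
\begin{equation}\label{eq:pair}
\frac{r_{l|\{o,j\}}f(z_j)-r_{j|\{o,l\}}f(z_l)}{\Gamma'_{jl}}=(Z_l-Z_j)(w_*+\alpha_k)+O(\eta\Psi).
\end{equation}
Sum \eqref{eq:pair} along a path from $k'$ to $\bar o$ in $J\setminus\{o\}$, and add twice the result to \eqref{eq:T0}. Since $Z_{k'}=r_{k'}^2/2$, the total is $2Z_{\bar o}(w_*+\alpha_k)+O(\eta\Psi)$. Here $Z_{\bar o}=\frac23(r_{\bar o}-r_o/2)^2$. Now sum over $k\ne i$ and over both choices of $o$. By \eqref{eq:div}, the resulting prediction sum $F_i$ satisfies
\[
F_i\ge\omega_i\big\{(r_{i''}-r_{i'}/2)^2w(r_{i'},\sigma)+(r_{i'}-r_{i''}/2)^2w(r_{i''},\sigma)\big\}-C\eta\Psi .
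\]
If $|r_{i''}-r_{i'}/2|\ge|r_{i'}|/4$, the first term in braces is at least $\psi(r_{i'})/16$. Otherwise $r_{i''}/r_{i'}\in(1/4,3/4)$, and by \eqref{eq:w} the second term is at least $\psi(r_{i'})/64$. Therefore
\begin{equation}\label{eq:Fi}
F_i\ge\omega_i\psi(r_{i'})/64-C\eta\Psi .
\end{equation}

\medskip\noindent\emph{Step 3: spreading the gain over the template.}
For adjacent $j,l\in J$, let $a=\Gamma_{jj}/\Gamma_{jl}$, so that $-a\,r_{l|\{j\}}=r_j-ar_l$. By \eqref{eq:lin2},
\begin{equation}\label{eq:spread}
\begin{split}
-a\,r_{l|\{j\}}\,[r_j]_{r_j}&=(r_j^2-ar_jr_l)\,w(r_j,\sigma)+O(\eta\Psi)\\
&\ge\tfrac12\psi(r_j)-C\psi(r_l)-C\eta\Psi .
\end{split}
\end{equation}
For the inequality, note that $|ar_jr_l|w(r_j,\sigma)$ is at most $\psi(r_j)/2$ if $|r_j|\ge2|ar_l|$, and at most $\psi(2ar_l)/2\le C\psi(r_l)$ otherwise.

Take a spanning tree of $J$ rooted at $i'$. Use \eqref{eq:spread} for each $j\ne i'$, with $l$ its parent. Add these sums with coefficients that increase by a large enough constant factor at each level toward the root. This yields a prediction sum
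\[
F_i'\ge\sum_{j\ne i'}\psi(r_j)-C_1\psi(r_{i'})-C\eta\Psi .
\]
All its fitting sets contain $B$, and $\omega_i$ depends only on $y_B$. Hence $\omega_iF_i'$ is also a prediction sum. By \eqref{eq:Fi},
\[
F^0:=\sum_{i=1}^m\{\omega_iF_i'+64(C_1+1)F_i\}\ge\sum_{j\in J}\psi(r_j)-C\eta\Psi\ge(|J|^{-2}-C\eta)\Psi .
\]
The last step uses $\max_j|r_j|\ge\rho/|J|^{1/2}$ and \eqref{eq:w}. Fix $K$ so large that $L\ge L_0$ and $C\eta<|J|^{-2}$. Constants may now depend on $K$. Since $W$ lies between two positive multiples of $\rho^2/\sigma^2$,
\begin{equation}\label{eq:F0}
F^0\ge c\rho^4/\sigma^2 .
\end{equation}
This is an inequality between functions of $(\theta,r)$.

\medskip\noindent\emph{Step 4: approximate duplicates.}
Now take a $\delta$-copy with $\delta$ small. Every prediction error used above involves only $y_{B\cup J}$ and vanishes when $r=0$. It is therefore a linear form in $r$. Its coefficients are smooth in $(\xi,q)$, and so are within $O(\delta)$ of their values for a $0$-copy.

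In the terms coming from \eqref{eq:pair} and \eqref{eq:spread}, keep the multipliers as the same functions of $(\theta,r)$, and replace $r_{j|I}$ by $e_{j|B\cup I}$. By Lemma~\ref{lem:lin}, these multipliers are $O(\rho W)=O(\rho^3/\sigma^2)$. The change is thus $O(\delta\rho^4/\sigma^2)$.

The terms $T$, still defined by \eqref{eq:T}, need a correction. The map $(h,v)\mapsto G_h(v)$ is homogeneous of degree one and smooth away from the origin, hence Lipschitz. With $\kappa=(K-1)/L$, it satisfies
\begin{equation}\label{eq:G}
|G_h(v)|\le\frac{\kappa h^2|v|}{h^2+|v|^2},\qquad G_h(v)=\frac{\kappa h^2v}{|v|^2}+O\Big(\frac{h^4}{|v|^3}\Big).
\end{equation}
The cubic form
\[
\mathcal C(r)=-e_{k|B_k\cup\{o\}}\,(h^{(k)})^2-e_{k'|B\cup\{o\}}\,h^2
\]
vanishes for a $0$-copy, so its coefficients are $O(\delta)$. By Lemma~\ref{lem:cubic}, the linear map $(Q_{jI})\mapsto\sum_{j,I}e_{j|B\cup I}Q_{jI}(r_I)$ is onto the cubic forms when $\delta=0$. For small $\delta$ it is therefore onto, with a uniformly bounded right inverse. Write $\mathcal C=\sum_{j,I}e_{j|B\cup I}Q_{jI}(r_I)$, where the $Q_{jI}$ have coefficients $O(\delta)$, and define the prediction sum
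\[
S=\sum_{j,I}e_{j|B\cup I}\,\frac{\kappa\,Q_{jI}(r_I)\,\phi_k(\theta)}{|\theta|^2+|r_I|^2}.
\]
With $T^0$ the function of $(\theta,r)$ in \eqref{eq:T0}, we claim that
\begin{equation}\label{eq:pert}
T-S-T^0=O(\delta\rho^4/\sigma^2).
\end{equation}

If $|\theta|\le4\rho$, the Lipschitz property gives $T-T^0=O(\delta\rho^2)$. Also $S=O(\delta\rho^2)$, and \eqref{eq:pert} follows.

If $|\theta|>4\rho$, we may assume $|\theta|=1$, since all terms are homogeneous of degree two in $(\theta,r)$. On the compact set $|\theta|=1$, $|r|\le1/4$, we have $|\theta^{(k)}|\ge1/2$ for small $\delta$. There $T-T^0$ is smooth in $(\theta,r,\xi,q)$ and vanishes identically for a $0$-copy. Its fourth derivatives in $r$ are therefore $O(\delta)$, as are those of $S$. By \eqref{eq:G}, the Taylor polynomial of degree three at $r=0$ is $\kappa\phi_k(\theta)\mathcal C(r)$ for both $T$ and $S$, and is zero for $T^0$. Taylor's theorem proves \eqref{eq:pert}.

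Replace each $T$ by $T-S$, and call the resulting prediction sum $F^\delta$. By \eqref{eq:F0} and \eqref{eq:pert},
\[
F^\delta\ge(c-C\delta)\rho^4/\sigma^2\ge c'\chi(\rho)
\]
once $\delta$ is small enough, depending only on the template. All multipliers of $F^\delta$ are $O(\rho^2/\sigma)$. For those in $T$ this follows from the first bound in \eqref{eq:G}, separately in the two cases above. For those in $S$ it follows from the definition. Their squares are therefore $O(\chi(\rho))$.

\medskip\noindent\emph{Step 5: the remaining units.}
Constants may now depend on $X$ and the weights. For $j\notin B\cup J$ and $l\in J$,
\[
e_{l|B\cup\{j\}}=r_l-a_{lj}r_j,\qquad a_{lj}=\frac{q_j\,x_l^TA_B^{-1}x_j}{1+q_j\,x_j^TA_B^{-1}x_j}.
\]
For small $\delta$ the vectors $x_l$, $l\in J$, span $\R^{d+1}$. So we can choose $l$ with $a_{lj}\ne0$. The two cases used for \eqref{eq:spread} give
\[
-a_{lj}^{-1}\,e_{l|B\cup\{j\}}\,\frac{r_j^3}{r_j^2+|\theta|^2}\ge\tfrac12\chi(r_j)-C\chi(\rho).
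\]
The square of this multiplier is at most $C\chi(r_j)$. Add these terms, one for each $j$, to a large multiple of $F^\delta$. The result satisfies
\[
F\ge\chi(\rho)+\tfrac12\sum_{j\notin B\cup J}\chi(r_j)\ge c\chi(\varrho),\qquad\sum_\nu f_\nu^2\le C\chi(\varrho).
\]
Every multiplier is a function of $\theta$ and the $r_j$. For $m=4$, none of these changes when a constant is added to $y$.
\end{proof}

\section{Appendix}\label{app:B}

We first establish the representation \eqref{eq:lift}. For given weights it depends only on which sets are samples, in line with \citet{sco75}.

\begin{lemma}\label{lem:lift1}
Assume (A2) and $d\ge2$, and let $d+1\le|b|\le d+3$. For Lebesgue almost every $X$, each $e_{j|b}$ can be written as $\sum_{s\supset b}a_s\hP_s$ with $\sum_sa_s=0$.
\end{lemma}

\begin{proof}
For $s\supset b$ we have $\hb_s-\hb_b=A_s^{-1}\sum_{j\in s\setminus b}q_jx_je_{j|b}$. So the differences $\hP_s-\hP_{s'}$ with $s,s'\supset b$ are linear forms in $(e_{j|b})_{j\notin b}$, with coefficients rational in $X$. We need their coefficient matrix to have full column rank. A nonzero rational function vanishes only on a null set, so one example of $X$ suffices. Since $e_{j|b}=y_j$ when $y_b=0$, we must find $X$ such that $y_b=0$ and constancy of $\hP_s$ over $s\supset b$ imply $y=0$.

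Let the rows of $X$ take $d+1$ linearly independent values, called types, all of which occur in $b$. In each stratum choose two \emph{special} units outside $b$, one of type 2 and one of type 3. Give type 1 to all other units outside $b$. Then $\hP_s$ is a fixed combination, with positive coefficients, of the weighted means $M_t(s)$ of $y$ over the sampled units of each type $t$. On samples $s\supset b$ with no special unit, $M_t(s)=0$ for $t\ne1$. Hence $M_1(s)$ has a common value $c_0$ on these samples.

Fix a unit $i\notin b$ of type 1. By (A2), there is such a sample $s$ containing $i$ and another unit $j\notin b$ of the same stratum. We may replace $i$, $j$ or both by special units of that stratum. The two special units contribute additively to $\hP$, as their types differ. Constancy of $\hP$ therefore gives
\[
M_1(s\setminus\{i\})=M_1(s\setminus\{j\})=:c_1,\qquad M_1(s\setminus\{i,j\})=2c_1-c_0 .
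\]
Let $Q$ be the total weight of the type 1 units in $s$. The sum of $q_l(y_l-c_1)$ over these units is $Q(c_0-c_1)$. Removing $i$ or $j$ makes the sum zero, so
\[
q_i(y_i-c_1)=q_j(y_j-c_1)=Q(c_0-c_1).
\]
Removing both gives $-Q(c_0-c_1)=(Q-q_i-q_j)(c_1-c_0)$. Hence $c_1=c_0$ and $y_i=c_0$, and constancy of $\hP$ forces $y=0$ on the two special units. This holds for every $i$. Finally, $c_0=M_1(s)$ is a weighted mean of values $c_0$ and of at least one zero from $b$. So $c_0=0$ and $y=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the measure whose density is the lower bound in (A1), and let $\mathcal X$ be its support, viewed in $\{1\}\times\R^d$. This set has positive Lebesgue measure, so it is irreducible. Fix a template, and take $\delta$ from Theorem~\ref{thm:key}. Choose disjoint neighborhoods of the members of $\mathcal X$ used in the template, so small that selecting $B$ and $J$ from them gives a regular $B$ and $|\xi_j-\xi_j^0|\le\delta$.

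By (A2), there is a nonrandom set of at least $c_1N$ units whose weights agree within a factor $1+\delta$, where $c_1>0$ does not depend on $N$. By (A1), these units fall independently into each neighborhood with probability bounded below. The probability that some neighborhood receives fewer than three of them is exponentially small in $N$. By the Borel--Cantelli lemma, almost surely $U_N$ contains a $\delta$-copy for all large $N$. Almost surely, too, all sets of $d+1$ units are regular, and Lemma~\ref{lem:lift1} applies for all $N$ and $b$.

Take $F$ from Theorem~\ref{thm:key} and the $a_{\nu s}$ from Lemma~\ref{lem:lift1}. Then \eqref{eq:lift} holds, $E_p(g_s)=0$, $F\ge c\chi(\varrho)$ and $E_p(g_s^2)\le C\chi(\varrho)$. With $\tau=c/C$, equation \eqref{eq:mse} gives
\[
\Var(\hP)-\Var(\tP)=\MSE(\hP)-\MSE(\tP)\ge(c^2/C)\chi(\varrho).
\]
Now $\varrho^2=|y-X\hb_B|^2\ge\RSS$. For $m=3$ we have $|\theta|\le|y|$, so $\chi(\varrho)\ge\RSS^2/(2|y|^2)$. For $m=4$ we have $|\theta|^2\le\TSS$, so $\chi(\varrho)\ge(1-R^2)\RSS/2$, and $\tP$ is shift equivariant. Each $\hP_s-P_y$ is a linear form that vanishes on the column space of $X$. Hence $\Var(\hP)\le C\,\RSS$, and \eqref{eq:rel} follows.
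\end{proof}

From here on the weights are equal, and we rescale them to one. Let $H$ be the orthogonal projection onto the complement of the column space of $X$, so that $\RSS=|Hy|^2$. For regular $b$,
\begin{equation}\label{eq:span}
\operatorname{span}\{e_{j|b}:j\notin b\}=\operatorname{span}\{(Hy)_j:j\notin b\}
\end{equation}
as spaces of linear forms in $y$. Indeed, if either family vanishes at $y$, the normal equations give $\hb_b=\hb_U$, and then the other family vanishes too.

\begin{proof}[Proof of Theorem~\ref{thm:cat}]
Take a template from the set of subsequential limits of $(x_i)$. Then $U_N$ contains a $\delta$-copy for all large $N$. Once \eqref{eq:lift} is established, the choice of $\tau$ and the bounds on $\chi(\varrho)$ in the preceding proof give the theorem. A sample that is not regular contains no $b_\nu$, so it receives no correction.

Let $b$ be regular with $|b|\le d+3$, and let $j\notin b$. By \eqref{eq:span}, it suffices to write $(Hy)_j$ as a combination of the errors $\hP_s-P_y$ with $s\supset b$. Extend $b$ to a set $a$ of size $n-1$ by simple random sampling from $U\setminus(b\cup\{j\})$. Since the $x_i$ are bounded, each entry of $A_a/(n-1)-A_U/N$ has mean square $O(1/n)$. Choose $a$ for which all entries are $O(n^{-1/2})$. We have $\bar x^T(A_U/N)^{-1}x_i=1$ for every $i$. By (A3), for $n\ge n_0$ it follows that
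\[
u_i:=N\bar x^TA_a^{-1}x_i>0\qquad(i\in U).
\]

Let $\Omega_{il}=1\{i=l\}+x_i^TA_a^{-1}x_l$ for $i,l\notin a$, and let $\kappa_i=u_i/\Omega_{ii}$. The least squares updating formula gives
\[
N(\hP_{a\cup\{i\}}-P_y)=\kappa_ie_{i|a}-\sum_{l\notin a}e_{l|a}\qquad(i\notin a).
\]
This system has determinant $(1-\sum_i\kappa_i^{-1})\prod_i\kappa_i$. Because of the intercept, $x_i^TA_a^{-1}\sum_{l\in a}x_l=1$, so $\Omega\mathbf 1=u$ with $u=(u_i)_{i\notin a}$. The matrix $\diag(u)^{-1}\Omega$ thus has an eigenvalue equal to one. It is similar to a positive definite matrix and has order at least two. Its trace $\sum_i\kappa_i^{-1}$ therefore exceeds one, and the system is nonsingular. So these errors span all the $e_{i|a}$. By \eqref{eq:span} applied to $a$, their span contains $(Hy)_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adm}]
We combine the method of \citet{bly51} with the passage to coordinate subspaces used by \citet{jos65,jos66}. Write $\varepsilon_s=\hP_s-P_y$, and let $\hP_s+g_s(y_s)$ be an estimator with
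\[
\Delta(y)=-E_p(2\varepsilon_sg_s+g_s^2)\ge0\qquad\text{for all }y.
\]
The Cauchy--Schwarz inequality gives $E_p(g_s^2)\le4E_p(\varepsilon_s^2)$, so each $g_s$ is locally bounded. Since $\varepsilon_s=-N^{-1}\sum_{j\notin s}e_{j|s}$, equation \eqref{eq:span} gives $\varepsilon_s=v_s^THy$ for a vector $v_s$ that is zero on $s$.

(a) We prove the following by induction on $|I|$. For every $I\subset U$, every value of $y_I$ and every sample $s\supset I$, we have $g_s=0$ for almost all $y_{s\setminus I}$. The case $I=s$ says that $g_s$ vanishes identically, which is admissibility.

Fix a proper subset $I$ and a value of $y_I$. On the affine space of vectors with this value, let $d\mu=\exp(-|Hy|^2/2)\,dy_{U\setminus I}$. If $s\not\supset I$, the induction hypothesis for $s\cap I$ gives $g_s=0$ almost everywhere for $\mu$. If $s\supset I$, then $v_s$ is parallel to the affine space and $g_s$ is constant along $v_s$. For Lipschitz $\zeta$ with compact support, integration by parts along $v_s$ gives
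\[
\int\varepsilon_sg_s\zeta^2\,d\mu=2\int g_s\zeta\,\partial_{v_s}\zeta\,d\mu .
\]
Using $4|ab|\le a^2/2+8b^2$, we obtain
\begin{equation}\label{eq:blyth}
\int\Big\{\Delta+\tfrac12E_p(g_s^2)\Big\}\zeta^2\,d\mu\le C\int|\nabla\zeta|^2\,d\mu .
\end{equation}
The measure $\mu$ is a product of a finite Gaussian measure and Lebesgue measure in at most $d+1\le2$ dimensions. Hence $\mu\{|y|\le t\}\le Ct^2$ for $t\ge1$. Let $\zeta$ be $1$ for $|y|\le t$, be $\log(t^2/|y|)/\log t$ for $t\le|y|\le t^2$, and be $0$ otherwise. Summing over dyadic shells shows that the right side of \eqref{eq:blyth} is $O(1/\log t)$. Letting $t\to\infty$ completes the induction.

(b) If $I$ is not empty, fixing $y_I$ leaves at most $d\le2$ directions of Lebesgue measure, so the same argument applies. For $I=\emptyset$, shift equivariance makes $g_s$, $\varepsilon_s$ and $Hy$ functions on the quotient of $\R^N$ by the constant vectors. Apply the argument on that quotient, which has $d\le2$ such directions.

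(c) Inequality \eqref{eq:blyth} with $I=\emptyset$ holds for every $d$. Take $\zeta(y)=\zeta_0(y/t)$, where $\zeta_0$ is Lipschitz, has compact support and equals one on $|y|\le2$. The right side is $O(t^{d-1})$. For large $t$, the set
\[
\{y:\ 1\le\RSS\le2,\ \ t^2/4\le\TSS\le t^2,\ \ |y|\le2t\}
\]
has $\mu$-measure at least $ct^{d+1}$. It therefore contains a point with $\Delta(y)\le Ct^{-2}\le C(1-R^2)\RSS$. Along these points $R^2\to1$ as $t\to\infty$.
\end{proof}

\end{document}
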